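# On the Existence of Convex In-Block Controllable Partitions for Linear Systems with Applications to Robotics

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when in-block controllable (IBC) regions of a linear system can be fitted together without gaps or overlaps. We consider a controllable system with $n$ states and $m<n$ independent inputs, and locally finite partitions into compact convex IBC blocks. The input bound may depend on the block. Let $\mathcal O$ be the set of possible equilibria and $\mathcal B$ the image of the input matrix. We first show that the whole state space has such a partition if and only if $\mathcal O+\mathcal B=\mathbb R^n$ and $\dim(\mathcal O\cap\mathcal B)\ge2$. We then show that some neighborhood of $\mathcal O$ has such a partition if and only if $n-m$ is even or $m\ge3$. The latter partition can be chosen with at most $m+1$ blocks through each point exactly when $n-m$ is even. The existence proofs are constructive. Finally, we apply the results to models of fully-actuated robots and quadrotors.

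## 1 Introduction

In this paper, we ask which linear systems admit a partition of their states into convex in-block controllable (IBC) regions. A region is IBC if any two of its interior states can be joined through its interior with uniformly bounded inputs. We answer the question for all controllable systems and compact regions, both for partitions of the whole state space and for partitions of a neighborhood of the equilibria.

The question comes from hierarchical control. If every block of a partition is IBC, a supervisor can plan a sequence of blocks without knowing the exact state inside each one. Caines and Wei introduced the notion for this purpose, first for finite machines (Caines, Wei, 1995a) and then for continuous systems (Caines, Wei, 1995b, 1998). They studied the lattice of IBC partitions and gave a sufficient condition for it to be nontrivial. Caines and Lemch (2003) obtained controllable regions, generally nonconvex, from energy slices of Hamiltonian systems.

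For affine systems, Helwa and Caines (2014a) characterized IBC on simplicial polytopes. They then built hierarchical structures from IBC partitions and covers (Helwa, Caines, 2014b, 2015a), and constructed covers for a class of systems with $n-1$ inputs (Helwa, Caines, 2015b). The closest work to ours is (Helwa, Schoellig, 2016). It constructs an IBC polytope whenever $\mathcal O+\mathcal B=\mathbb R^n$, and presents this as a step toward partitions and covers. To our knowledge, it has not been asked for which systems such regions can actually be assembled into a partition.

We obtain three results for controllable systems with $m<n$. Throughout, partitions are locally finite, blocks are compact and convex, and each block has its own input bound.

First, $\mathbb R^n$ has an IBC partition exactly when $\mathcal O+\mathcal B=\mathbb R^n$ and $\dim(\mathcal O\cap\mathcal B)\ge2$ (Theorem 4.3). If this fails, IBC polytopes cannot even be fitted around the equilibria of a single one of them. It fails for every system of decoupled double integrators, which is the model behind the robotic applications of (Helwa, Schoellig, 2016).

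Second, if curved blocks are allowed, a neighborhood of $\mathcal O$ can be partitioned exactly when $n-m$ is even or $m\ge3$ (Theorem 4.6). The neighborhood can be arbitrarily wide, and the equilibria can be divided arbitrarily finely.

Third, parity remains an obstruction for any number of inputs. If $n-m$ is odd, every block of such a partition contains an equilibrium at which at least $m+2$ blocks meet. If $n-m$ is even, $m+1$ suffice (Theorem 4.7).

Section 2 collects background, and Section 3 treats a single IBC block. Section 4 contains the main results. Section 5 applies them to robots, and Section 6 concludes. Two technical arguments are given in the appendix.

*Notation:* $K^\circ$ and $\partial K$ are the interior and boundary of a set $K$. We write $x\cdot y$ for the inner product, $\|x\|$ for the Euclidean norm, and $S^\perp$ for the orthogonal complement of $S$.

## 2 Background

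We use standard facts on convex sets and polyhedra (Rockafellar, 1970; Ziegler, 1995). A *block* is a compact convex subset of $\mathbb R^n$ with nonempty interior. Polytopes in the state space are assumed $n$-dimensional. The *tangent cone* to a convex set $X$ at $x\in X$ is the closure of $\bigcup_{t>0}t(X-x)$. Its interior is $\bigcup_{t>0}t(X^\circ-x)$.

**Lemma 2.1.** *Let $X_1,\dots,X_r$ be closed convex sets with nonempty, pairwise disjoint interiors. Suppose that they all contain $x$ and cover a neighborhood of $x$. Then the tangent cone $C_i$ to $X_i$ at $x$ is an intersection of $r-1$ half-spaces, and $X_i$ coincides with $x+C_i$ near $x$. In particular, the $C_i$ cover $\mathbb R^n$ and have disjoint interiors.*

**Proof.** Separate each pair of sets by a hyperplane, which must pass through $x$. Let $x+C_i$ be the intersection of the $r-1$ resulting half-spaces containing $X_i$. A point of $x+C_i^\circ$ lies in no other $X_j$, so it lies in $X_i$ if it is near $x$. Taking closures proves the lemma. ∎

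Consider the system
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$
Throughout the paper, $(A,B)$ is controllable, $\operatorname{rank}B=m$, and inputs are measurable and locally bounded. An affine system with controllable $(A,B)$ reduces to (1) by shifting the state and input.

Let $\mathcal B=\operatorname{Im}B$, and let $\Pi:\mathbb R^n\to\mathbb R^n/\mathcal B$ be the projection. For $\lambda\in\mathbb R$, define
$$\mathcal O_\lambda=\{x:(A-\lambda I)x\in\mathcal B\},\qquad\text{so that}\quad \mathcal O_\lambda^\perp=(A-\lambda I)^T\mathcal B^\perp .$$
The set of possible equilibria is $\mathcal O=\mathcal O_0$. We put $\mathcal O_\infty=\mathcal B$. By controllability, $\mathcal B^\perp$ contains no nonzero $A^T$-invariant subspace. In particular, $p$ and $A^Tp$ are linearly independent for every nonzero $p\in\mathcal B^\perp$.

Linear feedback and linear changes of state and input transform (1) into $m$ chains of integrators, of lengths $\kappa_1,\dots,\kappa_m$ (Brunovský, 1970). These transformations respect the subspaces above. We use two consequences.

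First, $\mathcal O$ is spanned by the first coordinate directions of the chains, and $\mathcal B$ by the last ones. Hence $\mathcal O+\mathcal B=\mathbb R^n$ if and only if all $\kappa_i\le2$. The system then has the form
$$\dot q=v,\qquad(\dot y,\dot v)=u,\qquad q,v\in\mathbb R^{k},\quad y\in\mathbb R^{\ell}, \tag{2}$$
where $k=n-m$ and $\ell=\dim(\mathcal O\cap\mathcal B)$. Here $\mathcal O=\{v=0\}$ and $\Pi(q,y,v)=q$.

Second, for arbitrary $\kappa_i$ and $\tau\in[0,\pi]$, let $V(\tau)$ be the $n\times m$ matrix whose $i$th column is supported on the $i$th chain, with entries $\cos^{\kappa_i-j}\tau\,\sin^{j-1}\tau$ for $j=1,\dots,\kappa_i$. It has rank $m$, and
$$\operatorname{Im}V(\tau)=\mathcal O_{\tan\tau},\qquad V(\pi)D=V(0),\qquad\det D=(-1)^{n-m}, \tag{3}$$
where $D=\operatorname{diag}((-1)^{\kappa_i-1})$. This family of subspaces is a real version of the vector bundle of Martin and Hermann (1978). By (3), it is nonorientable when $n-m$ is odd.

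## 3 In-Block Controllability

We use the definition of (Helwa, Caines, 2014a), stated for general blocks.

**Definition 3.1 (IBC).** A block $X$ is *in-block controllable* if there is $M>0$ such that any point of $X^\circ$ can be steered to any other in finite time, within $X^\circ$, with $\|u\|\le M$.

Since blocks are compact, IBC is preserved by the transformations of Section 2. It is also preserved by dilations.

Helwa and Caines (2014a) showed that a simplicial polytope with an interior equilibrium is IBC exactly when its forward and backward invariance conditions are solvable. The next two lemmas are versions of that result. We include proofs because our blocks need not be simplicial polytopes.

**Lemma 3.1.** *A block $X$ is IBC if and only if*

*(i) $X^\circ\cap\mathcal O\neq\emptyset$, and*

*(ii) for some $M>0$, every point of $X$ lies on a trajectory $x:\mathbb R\to X$ with $\|u\|\le M$.*

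*If some point of $X^\circ$ is an equilibrium for $u=0$, the bound in (ii) also serves in Definition 3.1.*

**Proof.** Suppose $X$ is IBC. Steering to a second point and back gives a periodic trajectory in $X^\circ$ through any interior point. Its mean lies in $X^\circ\cap\mathcal O$. The trajectories in $X$ with $\|u\|\le M$ form a compact set under locally uniform convergence, so (ii) extends to boundary points.

Conversely, shift an interior equilibrium and its input to zero, and let $M$ be as in (ii). By controllability, there is $\rho>0$ such that every point of $\rho X$ can be steered to $0$ in unit time, within $\frac12X$, with $\|u\|\le M$.

Consider a state $\lambda\xi$ with $\xi\in X$ and $0<\lambda<1$, and put $\delta=\min\{\lambda,\rho(1-\lambda)\}$. Steer $\delta\xi$ to zero within $\frac{1-\lambda}2X$, with $\|u\|\le(1-\lambda)M$. Add to this motion $\lambda-\delta$ times the trajectory through $\xi$ given by (ii). The sum starts at $\lambda\xi$, stays in $X^\circ$, has $\|u\|\le M$, and ends in $(\lambda-\delta)X$. Finitely many repetitions reach $0$. The same argument in reversed time steers $0$ to any point of $X^\circ$. ∎

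**Lemma 3.2.** *Every IBC block $X$ satisfies*
$$p\cdot Ax=0\quad\text{whenever }p\in\mathcal B^\perp\text{ and }x\text{ maximizes }p\cdot x\text{ over }X. \tag{4}$$
*Conversely, a polytope satisfying (4) and $X^\circ\cap\mathcal O\ne\emptyset$ is IBC. For such a polytope, the trajectories in Lemma 3.1(ii) can be chosen with uniformly bounded length.*

**Proof.** Along a trajectory, $p\cdot x(t)$ is continuously differentiable with derivative $p\cdot Ax(t)$. Thus (4) follows from Lemma 3.1(ii).

Conversely, let $x_i$ be the vertices of $X$, with tangent cones $C_i$. By (4), $Ax_i$ is orthogonal to the polar of the polyhedral cone $C_i+\mathcal B$. Hence $\pm Ax_i\in C_i+\mathcal B$. The plus sign gives the usual vertex form of the invariance conditions (Blanchini, 1999):
$$Ax_i+Bu_i=\sum_{j\ne i}\gamma_{ij}(x_j-x_i),\qquad\gamma_{ij}\ge0 .$$
Let $\alpha(t)$ be the distribution of a Markov chain with transition rates $\gamma_{ij}$. Then $\sum_i\alpha_i(t)x_i$ is a trajectory in $X$, with input $\sum_i\alpha_i(t)u_i$ and arbitrary initial point. The zero eigenvalue of the generator is semisimple, and all other eigenvalues have negative real part. Hence $\dot\alpha$ decays exponentially, uniformly in $\alpha(0)$. The minus sign treats $t\le0$ in the same way, and Lemma 3.1 applies. ∎

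**Lemma 3.3.** *Let $m<n$.*

*(a) Every IBC polytope satisfies $\Pi X=\Pi(X\cap\mathcal O)$. Thus IBC polytopes can exist only if $\mathcal O+\mathcal B=\mathbb R^n$.*

*(b) For system (2), a polytope with an interior equilibrium is IBC if, for some $\delta>0$, we have $q\pm\delta v\in\Pi X$ for all $(q,y,v)\in X$.*

**Proof.** (a) If $x\in X$ projects to a vertex of $\Pi X$, then (4) applies to an open set of $p\in\mathcal B^\perp$. Hence $Ax\in\mathcal B$. Now take convex hulls.

(b) If $q$ maximizes $p\cdot q$ over $\Pi X$, then $p\cdot v=0$. This is (4). ∎

## 4 Construction of IBC Partitions

In this section, we determine when IBC blocks fit together.

**Definition 4.1 (IBC Partition).** An *IBC partition* is a family of IBC blocks with pairwise disjoint interiors, such that every bounded set meets finitely many of them. We call it a partition of its union. A block $X$ of the partition is *enclosed* if $X\cap\mathcal O$ lies in the interior of the union.

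**Problem 4.1 (Construction of IBC Partitions).** Given (1), decide whether $\mathbb R^n$, or at least some neighborhood of $\mathcal O$, has an IBC partition. If so, construct one.

In either case every block is enclosed. Our negative results will exclude even one enclosed block. Since every IBC block reaches $\mathcal O$, blocks containing distant states cannot be small. We therefore measure resolution by the diameter of $X\cap\mathcal O$.

### 4.1 Blocks Around an Equilibrium

Let $X$ be an IBC block with tangent cone $C$ at $o\in X\cap\mathcal O$. Define
$$N(C)=\{p\in\mathcal B^\perp:p\cdot x\le0\text{ for all }x\in C\}.$$
We say that $X$, or $C$, is *pinched* at $o$ if $N(C)\ne\{0\}$. By separation, this is equivalent to $\mathcal B\cap C^\circ=\emptyset$, and also to $\Pi o\in\partial(\Pi X)$. So pinching is the failure of the cone condition used in (Helwa, Schoellig, 2016). The two tips of their hexagon for the double integrator are examples.

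Now suppose that $X$ belongs to an IBC partition and that $o$ is interior to the union. Then $C$ is polyhedral by Lemma 2.1, and $C^\circ$ meets $\mathcal O$ by Lemma 3.1. Moreover, for each $p\in N(C)$ there is $\delta>0$ such that
$$\delta\,|p\cdot Ax|\le-p\cdot x\qquad\text{for all }x\in C. \tag{5}$$
Indeed, if $x\in C$ and $p\cdot x=0$, then (4) at $o+\epsilon x$ gives $p\cdot Ax=0$. For small $\delta$, (5) therefore holds at the finitely many generators of $C$, and so on $C$.

**Lemma 4.1.** *Let $o\in\mathcal O$ be interior to the union of an IBC partition. If some block is pinched at $o$, then at least three blocks contain $o$ and are not pinched there.*

**Proof.** Consider the tangent cones at $o$, and fix finitely many linear forms defining them. Call a point of a subspace $Z$ *generic* if each of these forms that vanishes at the point vanishes on $Z$. Generic points are dense in $Z$.

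*Step 1: the unpinched cones cover $\mathcal B$.* Suppose that a pinched cone $C$ contains a relatively open subset of $\mathcal B$. For $p\in N(C)$, inequality (5) gives first $A^Tp\in\mathcal B^\perp$, and then $p+\delta A^Tp\in N(C)$. Thus $N(C)$ spans a nonzero $A^T$-invariant subspace of $\mathcal B^\perp$, contrary to controllability. The unpinched cones therefore cover a dense subset of $\mathcal B$, and hence all of it.

If only one cone were unpinched, it would contain $\mathcal B$ and have an interior point in $\mathcal B$. It would then equal $\mathbb R^n$, leaving no room for a pinched cone. It remains to exclude exactly two unpinched cones $C_1,C_2$.

*Step 2: a face of codimension two.* A hyperplane separating $C_1$ and $C_2$ cannot contain $\mathcal B$, so it meets $\mathcal B$ in a subspace $S$ of dimension $m-1$. By Step 1, $C_1$ and $C_2$ contain the two closed halves of $\mathcal B$. Both therefore contain $S$.

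The complement of $C_1\cup C_2$ is nonempty, and is invariant under positive scaling and translations along $S$. Hence its closure contains $S$. It follows that a generic $b\in S$ lies in some pinched cone $C$.

Let $p$ span an extreme ray of the pointed cone $N(C)$. Let $\Phi$ be the face of the polar of $C$ that has $p$ in its relative interior. Since $p\cdot b=0$, this face is generated by forms vanishing at $b$. Thus $\Phi\subset S^\perp$.

Now $\mathcal B^\perp$ is a hyperplane of $S^\perp$. If $\dim\Phi\ge3$, then $p$ would be relatively interior to $\Phi\cap\mathcal B^\perp$, a subset of $N(C)$ of dimension at least two. This contradicts extremality. Hence the dual face $F=C\cap p^\perp$ has dimension at least $n-2$. By (5), it lies in the $(n-2)$-dimensional subspace
$$Z=\{x:p\cdot x=p\cdot Ax=0\}.$$
So $F$ contains a generic point $z$ of $Z$.

*Step 3: reduction to the plane.* Take the tangent cones at $z$ of the cones containing $z$. They are invariant under translations along $Z$. Their images under $x\mapsto(p\cdot x,p\cdot Ax)$ therefore divide the plane into convex sectors. By (5), the sector coming from $C$ has angle less than $\pi$, so there are at least three sectors.

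Each tangent cone contains the cone from which it came, so its interior meets $\mathcal O$. But $\mathcal O$ maps into the first coordinate axis. Three disjoint open sectors cannot all meet one line through the origin. This is the required contradiction. ∎

### 4.2 Partitions into Polytopes

We now work with (2), where $k\ge1$ and $\ell\ge2$. The idea is to cut IBC polytopes off unbounded polyhedra, leaving pieces that can be cut again.

A *horn* is a polyhedron $W=\{x:\omega_i(x)\ge0,\ i=1,\dots,r\}$, with $\omega_i$ affine, such that:

1. all $\omega_i$ strictly increase along some direction $(0,e,0)$;
2. $W\cap\mathcal O$ contains no line.

We call $e$ an *axis* of $W$. A *height* for $W$ is a linear function $\theta(q,y)$ satisfying $\theta(x)\ge c_1\|x\|-c_2$ on $W\cap\mathcal O$, for some $c_1>0$ and $c_2$. Heights exist by the second property, and small perturbations of a height are heights. To *split* a set means to write it as a finite union of closed convex sets with disjoint interiors.

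**Lemma 4.2.** *Let $k\ge1$ and $\ell\ge2$. Every horn $W$ can be split into one IBC polytope $X$ and finitely many horns $W_j$. Either one of the following can also be arranged.*

*(a) All $W_j$ are disjoint from a prescribed compact set.*

*(b) For a prescribed height $\theta$, level $R>\min_{W\cap\mathcal O}\theta$ and $\eta>0$, we have $\theta\le R+\eta$ on $X\cap\mathcal O$, and $\theta\ge R-\eta$ on every $W_j\cap\mathcal O$.*

The proof is in the appendix. The lemma leads to the following procedure.

> **Algorithm 1: Partition of the state space into IBC polytopes**
>
> **Given:** System (2) with $k\ge1$ and $\ell\ge2$.
>
> **Objective:** Enumerate the blocks of an IBC partition of $\mathbb R^n$.
>
> **Steps:**
> 1. Choose affinely independent points $(\alpha_i,\beta_i)\in\mathbb R^k\times\mathbb R^\ell$, $i=0,\dots,m$, where the $\beta_i$ are distinct unit vectors.
> 2. Split $\mathbb R^n$ into the sets $W_i$ on which $\alpha_i\cdot q+\beta_i\cdot y$ is the largest of these $m+1$ functions.
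> 3. In round $j=1,2,\dots$, split every current horn by Lemma 4.2(a), using the ball of radius $j$ about the origin. Output the polytopes and retain the new horns.

**Theorem 4.3.** *For a controllable system (1) with $m<n$, the following are equivalent.*

*(i) $\mathcal O+\mathcal B=\mathbb R^n$ and $\dim(\mathcal O\cap\mathcal B)\ge2$.*

*(ii) $\mathbb R^n$ has an IBC partition.*

*(iii) Some IBC partition consisting of polytopes has an enclosed block.*

*In that case, given a compact set $E$ and $\varepsilon>0$, the partition in (ii) can be chosen so that $\operatorname{diam}(X\cap\mathcal O)\le\varepsilon$ for every block $X$ meeting $E$.*

**Proof.** (i)⇒(ii). Step 1 of Algorithm 1 is possible because $\ell\ge2$. Since $(\beta_i-\beta_j)\cdot\beta_i>0$ for $j\ne i$, the vector $\beta_i$ is an axis of $W_i$. Affine independence excludes lines in $W_i\cap\mathcal O$. Thus the $W_i$ are horns. After round $j$, finitely many IBC polytopes cover the ball of radius $j$, and all later ones miss it. The output is therefore an IBC partition of $\mathbb R^n$.

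(ii)⇒(iii). By Lemma 2.1, each block coincides with a translated cone near each of its points. Its extreme points therefore have no accumulation point, so it is a polytope. Every block is enclosed.

(iii)⇒(i). Let $X$ be enclosed. Lemma 3.3(a) gives $\mathcal O+\mathcal B=\mathbb R^n$, and an equilibrium $o\in X$ over a vertex of $\Pi X$. The block $X$ is pinched at $o$. By Lemma 4.1, three blocks $X_1,X_2,X_3$ contain $o$ and are not pinched there. Linear maps preserve relative interiors, so
$$\Pi o\in(\Pi X_i)^\circ=\big(\Pi(X_i\cap\mathcal O)\big)^\circ=\Pi(X_i^\circ\cap\mathcal O).$$
Thus each $X_i^\circ$ meets $o+(\mathcal O\cap\mathcal B)$. These intersections lie in three different directions from $o$, which requires $\dim(\mathcal O\cap\mathcal B)\ge2$.

The last assertion is proved in the appendix. ∎

When $k=1$, there is an explicit partition of uniform resolution. Its slices are power diagrams (Aurenhammer, 1987).

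**Example 4.1.** Consider (2) with $k=1$ and $m\ge3$. Replace $(q,y)$ by linear coordinates $\sigma\in\mathbb R^m$ with $q=\mathbf 1\cdot\sigma$, where $\mathbf 1=(1,\dots,1)$. For $s\in\mathbb Z^m$, put
$$\zeta(s)=f(s_1-s_3)-f(s_2-s_3),\qquad f(t)=\sqrt{1+t^2}.$$
Let $P_s$ be the set of $(\sigma,v)$ for which $s$ minimizes $\frac12\|\sigma-s\|^2-v\zeta(s)$ over $\mathbb Z^m$. Equivalently,
$$d\cdot(\sigma-s)+v\big(\zeta(s+d)-\zeta(s)\big)\le\tfrac12\|d\|^2\qquad\text{for all }d\in\mathbb Z^m. \tag{6}$$
Since $\zeta$ grows at most linearly, these closed convex sets cover $\mathbb R^n$. Their interiors are disjoint.

Let $e_i$ be the coordinate vectors. Taking $d=\pm e_i$ gives $\|\sigma-s\|_\infty\le\frac12+2|v|$, so the family is locally finite. The set $P_s\cap\mathcal O$ is the unit cube centered at $s$. Its center belongs to no other member, so it is interior to $P_s$.

Put $\Delta(t)=f(t+1)+f(t-1)-2f(t)>0$. Add the inequalities (6) for $d=e_1$ and $d=\mathbf 1-e_1$. Do the same for their negatives, and then repeat with $e_2$. This gives
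$$|q-\mathbf 1\cdot s|+\Delta(s_1-s_3)\,v\le\frac m2,\qquad|q-\mathbf 1\cdot s|-\Delta(s_2-s_3)\,v\le\frac m2 .$$
Hence $|q-\mathbf 1\cdot s|+\delta_s|v|\le m/2$ on $P_s$, for some $\delta_s>0$. So $P_s$ is bounded, and it is a polytope as in the proof above. The cube projects onto the entire interval $|q-\mathbf 1\cdot s|\le m/2$, so $q\pm\delta_sv\in\Pi P_s$. By Lemma 3.3(b), every $P_s$ is IBC. ◁

### 4.3 Partitions into Convex Blocks

We return to an arbitrary controllable system. The first lemma is related to the eigenvector test for convex processes of Aubin, Frankowska and Olech (1986).

**Lemma 4.4.** *If an IBC block $X$ is not pinched at $o\in X\cap\mathcal O$, then $X^\circ$ meets $o+\mathcal O_\lambda$ for every $\lambda\in\mathbb R\cup\{\infty\}$.*

**Proof.** For $\lambda=\infty$ this is the hypothesis, and for $\lambda=0$ it is Lemma 3.1(i). Suppose it fails for another $\lambda$. Separation gives a nonzero $p\in\mathcal B^\perp$ such that
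$$p\cdot(A-\lambda I)(x-o)\ge0\qquad\text{on }X.$$
Since $p\cdot Ao=0$, the function $e^{-\lambda t}\,p\cdot(x(t)-o)$ is nondecreasing along every trajectory $x:\mathbb R\to X$. It tends to zero as $\lambda t\to+\infty$. Hence $\lambda p\cdot(x(0)-o)\le0$. By Lemma 3.1(ii), $x(0)$ can be any point of $X$. Thus $X$ is pinched at $o$, a contradiction. ∎

**Lemma 4.5.** *Suppose $n-m$ is odd.*

*(a) Every IBC block is pinched at some equilibrium.*

*(b) If $m\le2$, at most two blocks of an IBC partition can contain a given equilibrium without being pinched there.*

**Proof.** Let $X$ be IBC, and let $\Sigma\subset\partial X\cap\mathcal O$ be a compact set on which $X$ is nowhere pinched. Fix $\bar o\in X^\circ\cap\mathcal O$, and define $g(o)\in\mathbb R^m$ by $V(0)g(o)=\bar o-o$. We claim that there is a continuous map $w:\Sigma\times[0,\pi]\to\mathbb R^m\setminus\{0\}$ with
$$o+V(\tau)w(o,\tau)\in X^\circ,\qquad w(o,0)=g(o),\qquad w(o,\pi)=Dg(o). \tag{7}$$

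By Lemma 4.4 and (3), the vectors satisfying the first condition at $(o,\tau)$ form a nonempty convex set. This set omits zero, and each of its vectors also works at nearby $(o,\tau)$. The choices $g(o)$ and $Dg(o)$ work near $\tau=0$ and $\tau=\pi$, respectively. A partition of unity now gives (7).

(a) If $X$ is nowhere pinched, take $\Sigma=\partial X\cap\mathcal O$. Then $g/\|g\|$ is a homeomorphism from $\Sigma$ to the unit sphere of $\mathbb R^m$. By (7), the identity of that sphere is homotopic to $D$. This is impossible because $\det D=-1$.

(b) Suppose three blocks are unpinched at $o$. Apply (7) to each, with $\Sigma=\{o\}$. For every $\tau$, the three resulting vectors have different directions, because the blocks have disjoint interiors. This is impossible if $m=1$. If $m=2$, the cyclic order of the directions is constant in $\tau$. But the reflection $D$ reverses it, contrary to (7). ∎

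**Theorem 4.6.** *For a controllable system (1), the following are equivalent.*

*(i) $n-m$ is even or $m\ge3$.*

*(ii) For all $R,\varepsilon>0$, there is an IBC partition that covers all states within distance $R$ of $\mathcal O$ and has $\operatorname{diam}(X\cap\mathcal O)\le\varepsilon$ for every block.*

*(iii) Some IBC partition has an enclosed block.*

**Proof.** Clearly (ii) implies (iii). Suppose (iii) holds and $n-m$ is odd. By Lemma 4.5(a), the enclosed block is pinched at some equilibrium. Lemma 4.1 gives three unpinched blocks there, and Lemma 4.5(b) gives $m\ge3$. It remains to prove (i)⇒(ii).

*Coordinates.* In Brunovský form, let $w_0$ collect the last states of the chains and $\xi$ the others. Then $\dot\xi=A_1\xi+B_1w_0$, with $(A_1,B_1)$ controllable. By pole assignment (Wonham, 1985), choose $F$ so that $A_1+B_1F$ has simple eigenvalues $\pm\mathrm i,\pm2\mathrm i,\dots$, together with $0$ if $n-m$ is odd. Put $w=w_0-F\xi$, and take $\dot w$ as the new input $u$.

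In a suitable basis, the oscillatory part of $\xi$ satisfies $\dot\xi'=\Omega\xi'+Gw$, with $\Omega$ invertible and skew-symmetric. Put $\Gamma=\Omega^{-1}G$ and $z=\xi'+\Gamma w$. Then
$$\dot w=u,\qquad\dot z=\Omega z+\Gamma u. \tag{8}$$
The variable $z$ may be absent. It vanishes on $\mathcal O$, so it suffices to cover $\{\|z\|\le\rho\}$ for an arbitrary $\rho>0$.

*Even case.* The state is $(w,z)$. Partition $\mathbb R^m$ into small congruent polytopes $P$, and take the blocks
$$P\times\{\|z\|\le\rho\}. \tag{9}$$
Each has an interior equilibrium and is invariant in both time directions under $u=0$. By Lemma 3.1, each is IBC.

*Odd case.* There is one more coordinate $q$, and $\dot q$ is a linear function of $w$. This function is nonzero by controllability. After a change of coordinates in $w$, the subsystem $(q,w)$ is (2) with $k=1$. Since $m\ge3$, we can partition its state space by the polytopes $P_s$ of Example 4.1, dilated by a small factor.

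Fix $s$. By Lemma 3.2 and $u=\dot w$, there are $M,L$ such that every point of $P_s$ lies on a trajectory $\mathbb R\to P_s$ with $\|u\|\le M$ and $\int_{\mathbb R}\|u\|\,dt\le L$. For this input, (8) gives $\|z(t)\|\le\|z(0)\|+\|\Gamma\|L$ for all $t$.

Let $X_s$ be the union of all trajectories of the full system that are defined on $\mathbb R$, have $\|u\|\le M$, and stay in
$$P_s\times\{\|z\|\le\rho+\|\Gamma\|L\}.$$
The set $X_s$ is compact and convex, and satisfies Lemma 3.1(ii). It contains $P_s\times\{\|z\|\le\rho\}$, so it has an interior equilibrium and is IBC. Since $X_s$ projects onto $P_s$, these blocks form a locally finite family with disjoint interiors. Their equilibrium sets are the small cubes. ∎

**Theorem 4.7.** *Consider a controllable system (1). If $n-m$ is even, the partition in Theorem 4.6(ii) can be chosen with at most $m+1$ blocks through each point. If $n-m$ is odd, every enclosed block of any IBC partition contains an equilibrium lying in at least $m+2$ blocks.*

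**Proof.** In the even case, use Lebesgue's brick tiling of $\mathbb R^m$ in (9). At most $m+1$ of its cubes meet at a point.

In the odd case, let $X$ be enclosed. By Lemma 4.5(a), some nonzero $p\in\mathcal B^\perp$ attains its maximum over $X$ on $X\cap\mathcal O$. It therefore does so at an extreme point $o$ of $X\cap\mathcal O$. Let $r$ blocks contain $o$, and let $Z$ be the largest subspace of the tangent cone to $X$ at $o$.

Lemma 2.1 gives $\dim Z\ge n-r+1$. It also gives $Z\cap\mathcal O=\{0\}$, because $o$ is extreme. The nonzero vector $A^Tp$ is orthogonal to $\mathcal O$, and by (5) it is orthogonal to $Z$. Hence $(n-r+1)+m\le n-1$, that is, $r\ge m+2$. ∎

**Remark 4.1.** Suppose an equilibrium interior to the union lies in exactly two blocks $X,X'$. Controllability permits a transfer between their interiors in an arbitrarily small neighborhood of that equilibrium. Thus every state of $X^\circ$ can be steered to every state of $(X')^\circ$ within $X\cup X'$, and conversely. These are the transitions a supervisor needs.

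**Remark 4.2.** Convexity is essential in the negative results. For $\ddot q=u$ with scalar $q$, a disc and concentric annuli partition the plane into regions of mutual accessibility. They are energy slices of the oscillator $u=-q$, in the spirit of (Caines, Lemch, 2003). Construction (9) also uses the idea of partitioning by conserved quantities.

## 5 Applications to Robotics

In this section, we apply the results to linear models based on those of (Helwa, Schoellig, 2016).

### 5.1 Fully-Actuated Robots

After feedback linearization, a robot with $d$ joints is described by $\ddot q=u$, $q\in\mathbb R^d$. Here $m=n-m=d$ and $\mathcal O\cap\mathcal B=\{0\}$. Individual IBC polytopes exist. By Theorem 4.3, however, they never partition a neighborhood of the rest states. By Theorem 4.6, convex IBC blocks do so exactly when $d\ge2$.

For even $d$, the blocks can be made to respect a speed limit $\bar v$ and an acceleration limit $\bar a$. Let $J$ be orthogonal and skew-symmetric, and put $\omega=\bar a/\bar v$. For each cell $P$ of a locally finite partition of $\mathbb R^d$ into polytopes, define
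$$X_P=\{(q,\dot q):q+\omega^{-1}J\dot q\in P,\ \|\dot q\|\le\bar v\}.$$
The point $q+\omega^{-1}J\dot q$ is the classical guiding center of a charged particle in a magnetic field. The feedback $u=\omega J\dot q$ conserves this point and the speed, and it satisfies $\|u\|\le\bar a$.

By Lemma 3.1, every $X_P$ is IBC with the same bound $\bar a$, however small $P$ is. These blocks partition $\{\|\dot q\|\le\bar v\}$ exactly. Within $X_P$, the position stays at distance at most $\bar v^2/\bar a$ from $P$.

### 5.2 Unmanned Aerial Vehicles

The horizontal motion of the quadrotor in (Helwa, Schoellig, 2016) is modeled by two double integrators, so the blocks $X_P$ apply. The vehicle also accepts commands for vertical velocity and yaw rate. Suppose altitude and unwrapped yaw are included as ideal single integrators. The model is then (2) with $k=\ell=2$, and Algorithm 1 partitions its entire state space into IBC polytopes. If either altitude or yaw is removed from the model, Theorem 4.3 shows that no such partition exists.

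## 6 Conclusions

We have determined which controllable linear systems with $m<n$ admit locally finite partitions into compact convex IBC blocks. For the whole state space, the condition is $\mathcal O+\mathcal B=\mathbb R^n$ together with $\dim(\mathcal O\cap\mathcal B)\ge2$. For a neighborhood of the equilibria, the only exceptions are systems with one or two inputs and odd $n-m$.

The finitely many blocks meeting a compact set always share an input bound. We have not determined whether the infinite polytopic partitions, or the partitions for odd $n-m$, can be chosen with a common bound. We have also not treated exact partitions of a prescribed constraint polytope.

## Appendix

**Proof of Lemma 4.2.** Let $\theta$ be a height, chosen arbitrarily in case (a). Let $a_i$ and $\beta$ be the $y$-gradients of $\omega_i$ and $\theta$.

For case (b), note that $\|x\|\le c(1+|\theta(x)-R|)$ on $W\cap\mathcal O$, for some $c$. So there is an open neighborhood $\mathcal U$ of $\theta-R$, among affine functions on $\mathcal O$, with the following property:

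> Every member of $\mathcal U$ has the same sign as $\theta-R$ at all points of $W\cap\mathcal O$ where $|\theta-R|\ge\eta$.

Keep $\mathcal U$ fixed. In both cases, perturb $\theta$ slightly so that $\beta$ is not in the span of fewer than $\ell$ of the $a_i$. In case (b), we keep $\theta-R\in\mathcal U$ and $R>\min_{W\cap\mathcal O}\theta$.

*Step 1: the lowest equilibrium over each $q$.* Call an index set $I$ of size $\ell$ a *basis* if the $a_i$, $i\in I$, are linearly independent and $\beta=\sum_{i\in I}\nu_{I,i}a_i$ with all $\nu_{I,i}>0$. For each basis, there is an affine function $g_I$ such that
$$\theta=\sum_{i\in I}\nu_{I,i}\,\omega_i+g_I(q)\qquad\text{on }\mathcal O. \tag{10}$$
For fixed $q$, consider the linear program of minimizing $\theta$ subject to $(q,y,0)\in W$. It is feasible because $W$ has an axis, and bounded because $\theta$ is a height. By the choice of $\beta$, the vertices of its dual feasible set correspond exactly to the bases. Duality gives
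$$\min\{\theta(q,y):(q,y,0)\in W\}=\max_Ig_I(q).$$
Thus, for any $R>\min_{W\cap\mathcal O}\theta$, the set
$$Q=\{q:g_I(q)\le R\text{ for all bases }I\}$$
is a $k$-dimensional polytope. Over each vertex $q$ of $Q$, choose a minimizer $\hat q\in W\cap\mathcal O$. It satisfies $\theta(\hat q)=R$.

*Step 2: the cuts.* Let $e$ be an axis. Since $\theta$ is a height, $\beta\cdot e>0$, and we normalize $\beta\cdot e=1$. As $\ell\ge2$, there are $e',\beta'\in\mathbb R^\ell$ with $\beta\cdot e'=\beta'\cdot e=0$ and $\beta'\cdot e'=1$. Put
$$\beta(t)=\beta\cos t+\beta'\sin t,\qquad e(t)=e\cos t+e'\sin t .$$
Then $\beta(t)\cdot e(s)=\cos(t-s)$. For small $t$, the vector $e(t)$ is an axis, and $\beta(t)=\sum_{i\in I}\nu_{I,i}(t)a_i$ with positive coefficients for every basis $I$.

Fix $\mu>1$. For the finitely many pairs $j=(I,\pm)$, choose distinct small numbers $t_j$, and define
$$\phi_j(q,y,v)=\sum_{i\in I}\nu_{I,i}(t_j)\,\omega_i(q,y,v)+\mu\big(g_I(q\pm v)-R\big). \tag{11}$$
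The $t_j$ are chosen after $R$ and $\mu$. By (10), as $t_j\to0$ the restriction of $\phi_j$ to $\mathcal O$ tends to
$$\theta-R+(\mu-1)(g_I(q)-R). \tag{12}$$
Set
$$X=\{x\in W:\phi_j\le0\text{ for all }j\},$$
$$W_j=\{x\in W:\phi_j\ge0,\ \phi_j\ge\phi_{j'}\text{ for all }j'\ne j\}.$$

The $y$-gradient of $\phi_j$ is $\beta(t_j)$. Along $e(t_j)$, the function $\phi_j$ therefore increases at rate $1$, and $\phi_j-\phi_{j'}$ increases at rate $1-\cos(t_j-t_{j'})>0$. Hence these sets split $W$, and each $W_j$ is a horn with axis $e(t_j)$.

*Step 3: $X$ is an IBC polytope.* On $X$, the sum in (11) is nonnegative. It follows that $q\pm v\in Q$, so $q$ and $v$ are bounded. Then (11) bounds the $\omega_i$ for $i$ in any basis. Since those $a_i$ span $\mathbb R^\ell$, $y$ is bounded too.

Moving a minimizer of $\theta$ on $W\cap\mathcal O$ slightly along $e$ gives a point of $W^\circ\cap\mathcal O$ with $\theta<R$. There $g_I\le\theta<R$ for all $I$, so (12) is negative. For small $t_j$, this point is an interior equilibrium of $X$.

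Now let $q$ be a vertex of $Q$, and let $j=(I,\pm)$. If $g_I(q)=R$, then (10) forces $\omega_i(\hat q)=0$ for all $i\in I$. Thus $\phi_j(\hat q)=0$, whatever $t_j$ is. If $g_I(q)<R$, then (12) is negative at $\hat q$, so $\phi_j(\hat q)<0$ for small $t_j$.

Hence every $\hat q$ lies in $X$, and $Q\subset\Pi X$. We conclude that $q\pm v\in\Pi X$ on $X$. By Lemma 3.3(b), $X$ is IBC.

*Step 4: the parameters.* For (a), take $\mu=2$. The functions $g_I$ and coefficients $\nu_{I,i}$ do not depend on $R$. Choose $R$ so large that, with $t_j=0$, all $\phi_j$ are negative on the prescribed compact set. This persists for small $t_j$, so every $W_j$ misses that set.

For (b), take $\mu$ close to $1$, and then take the $t_j$ small. By (12), the restrictions of all $\phi_j$ to $\mathcal O$ lie in $\mathcal U$. The sign property of $\mathcal U$ gives the required inequalities for the original height. ∎

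**Continuation of the Proof of Theorem 4.3.** Assume $E\neq\emptyset$, and let $E_0$ be its image under $(q,y,v)\mapsto(q,y,0)$. Translate the initial horns of Algorithm 1 along $-\beta_0$ until $E_0\subset W_0^\circ$.

Let $e$ and $\theta$ be an axis and a height for $W_0$. Complete $\theta$ to linear coordinates $(\xi_1,\dots,\xi_{m-1},\theta)$ on $\mathcal O$, with each $\xi_i$ constant along $e$. For $\eta>0$, put
$$R^*=\max_{E_0}\theta,\qquad K=\{x\in W_0\cap\mathcal O:\theta(x)\le R^*+3\eta\}.$$
The set $K$ is compact and convex.

*Making the horns thin.* Let a horn have axis $\tilde e$. Let $\psi(q,y)$ be affine, with nonzero $y$-gradient $a$ orthogonal to $\tilde e$. The hyperplane $\psi=0$ splits the horn into two horns, with axes $\tilde e\pm\epsilon a$ for any sufficiently small $\epsilon>0$.

Consider in turn the finitely many functions $\xi_i-j\eta$, $j\in\mathbb Z$, that vanish somewhere on $K$. For each one, split every current horn in $W_0$ by such a $\psi$, chosen within $\eta$ of that function on $K$. This is possible because $\ell\ge2$ and all axes can be kept arbitrarily close to $e$.

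On the intersection of $K$ with a resulting horn, for each such $(i,j)$, either $\xi_i\le(j+1)\eta$ throughout or $\xi_i\ge(j-1)\eta$ throughout. Hence each $\xi_i$ varies there by at most $3\eta$.

*Cutting at successive levels.* Put $R_j=\min_{W_0\cap\mathcal O}\theta+j\eta$. In round $j=1,2,\dots$, apply Lemma 4.2(b), with level $R_j$, to every current horn in $W_0$ that has an equilibrium with $\theta<R_j$. Afterwards, $\theta\ge R_{j-1}$ on the equilibria of all remaining horns in $W_0$. The equilibria of the polytopes created in round $j$ therefore satisfy $R_{j-2}\le\theta\le R_{j+1}$.

Stop after the first round with $R_{j-1}>R^*$. All remaining horns now miss $E_0$. The equilibrium set of each polytope produced lies in $K$, and each of its $m$ coordinates varies by at most $3\eta$. For small $\eta$, its diameter is at most $\varepsilon$. Complete the partition by applying Step 3 of Algorithm 1 to the remaining horns.

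*Stretching the velocities.* By local finiteness, the blocks that miss $E_0$ also miss $\{(q,y,v):(q,y,0)\in E_0,\ \|v\|\le\rho\}$ for some $\rho>0$. For $c>0$, the map $(q,y,v)\mapsto(q,y,cv)$ fixes $\mathcal O$ and preserves (4). It therefore carries our partition to another IBC partition. For large $c$, every block meeting $E$ also meets $E_0$, and so has the required diameter bound. ∎

## References

Aubin, J.-P., Frankowska, H., Olech, C. (1986). Controllability of convex processes. *SIAM Journal on Control and Optimization*, 24, 1192–1211.

Aurenhammer, F. (1987). Power diagrams: properties, algorithms and applications. *SIAM Journal on Computing*, 16, 78–96.

Blanchini, F. (1999). Set invariance in control. *Automatica*, 35, 1747–1767.

Brunovský, P. (1970). A classification of linear controllable systems. *Kybernetika*, 6, 173–188.

Caines, P. E., Lemch, E. S. (2003). On the global controllability of nonlinear systems: fountains, recurrence, and applications to Hamiltonian systems. *SIAM Journal on Control and Optimization*, 41, 1532–1553.

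Caines, P. E., Wei, Y.-J. (1995a). The hierarchical lattices of a finite machine. *Systems & Control Letters*, 25, 257–263.

Caines, P. E., Wei, Y.-J. (1995b). On dynamically consistent hybrid systems. In *Hybrid Systems II*, Lecture Notes in Computer Science 999. Springer.

Caines, P. E., Wei, Y.-J. (1998). Hierarchical hybrid control systems: a lattice theoretic formulation. *IEEE Transactions on Automatic Control*, 43, 501–508.

Helwa, M. K., Caines, P. E. (2014a). In-block controllability of affine systems on polytopes. *IEEE Conference on Decision and Control*.

Helwa, M. K., Caines, P. E. (2014b). Hierarchical control of piecewise affine hybrid systems. *IEEE Conference on Decision and Control*.

Helwa, M. K., Caines, P. E. (2015a). Epsilon controllability of nonlinear systems on polytopes. *IEEE Conference on Decision and Control*.

Helwa, M. K., Caines, P. E. (2015b). On the construction of in-block controllable covers of nonlinear systems on polytopes. *IEEE Conference on Decision and Control*.

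Helwa, M. K., Schoellig, A. P. (2016). On the construction of safe controllable regions for affine systems with applications to robotics. arXiv:1610.01243.

Martin, C., Hermann, R. (1978). Applications of algebraic geometry to systems theory: the McMillan degree and Kronecker indices of transfer functions as topological and holomorphic system invariants. *SIAM Journal on Control and Optimization*, 16, 743–755.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Wonham, W. M. (1985). *Linear Multivariable Control: A Geometric Approach*, 3rd ed. Springer.

Ziegler, G. M. (1995). *Lectures on Polytopes*. Springer.
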